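# Multiscale Ordered Momentum: The Optimal Time Complexity of Asynchronous SGD with Non-I.I.D. Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous SGD is designed for clusters whose workers run at different speeds. For non-convex problems, the optimal training time is known in two extreme cases. With identically distributed data, slow workers can be ignored. With arbitrary local objectives, every step must pay for the slowest worker. In this paper, we determine the optimal time between these extremes, under the standard mean-square bounds on first-order and second-order heterogeneity. The result holds for all fixed worker speeds and all noise levels, and it is exact up to universal constants. The upper bound is attained by a new method, multiscale ordered momentum (MOrMo). The lower bound holds for all randomized algorithms.

The result has three consequences. For $K$ mean-square smooth local objectives, the $m$-th slowest worker should be charged only a fraction $\sqrt{m/K}$ of its computation time, which improves the best known guarantee by a factor of up to $\sqrt K$. For sufficiently similar local Hessians, the cost of heterogeneity is paid once rather than at every step. Finally, no method that works in synchronized rounds is optimal, and the worst-case loss of the best such method is exactly logarithmic.

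## 1 Introduction

When the training data are spread over $K$ workers, learning amounts to solving

$$\min_{w\in\mathbb R^d}F(w)=\frac1K\sum_{k=1}^KF_k(w),\qquad F_k(w)=\mathbb E_{\xi\sim\mathcal D_k}[f_k(w;\xi)],\tag{1}$$

where only worker $k$ can compute stochastic gradients of $F_k$.

Synchronous SGD runs at the pace of the slowest worker, and asynchronous SGD (ASGD) tries to avoid this. The i.i.d. case $F_1=\dots=F_K$ is well understood. ASGD has guarantees that do not involve the maximum delay [2, 3]. Shi, Yang and Li [1] obtained such guarantees with momentum. Their ordered momentum (OrMo) groups gradients by the iteration at which they were requested. The optimal wall-clock time is attained by Rennala SGD [4] and Ringmaster ASGD [5].

The non-i.i.d. case, which [1] leaves for future work, is harder because a slow worker may hold information that nobody else has. If only $F$ is assumed smooth, Malenia SGD is optimal [4, 7], and each of its steps waits for all workers. Ringleader ASGD [6] reaches the same time bound asynchronously, under a stronger smoothness condition. However, the matching lower bound allows the $F_k$ to be much rougher than $F$ and unrelated to each other.

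Federated optimization normally assumes more, namely smooth local objectives with similar gradients or Hessians [10, 11, 12]. Tyurin [8] asked whether such assumptions close the gap between the two cases, and proved lower bounds showing that similarity alone does not remove the pessimistic dependence on the slow workers. To the best of our knowledge, the optimal time for non-convex problems under these assumptions has remained unknown.

The main contributions of this paper are as follows.

- We propose MOrMo, which groups gradients by iteration index at all dyadic time scales. Fast workers supply the current direction, and slow workers supply corrections that are extrapolated to the present.
- We prove that MOrMo is optimal up to universal constants among all randomized algorithms, for all speeds, noise levels and heterogeneity levels (Theorems 1 and 2). The bounds of Rennala SGD and Malenia SGD are the two endpoints of our formula.
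- We derive closed forms that improve the guarantees of [4, 6] by a polynomial factor in $K$ for smooth local objectives, and by an unbounded factor under similarity (Corollaries 2 and 3).
- We show that the worst-case advantage of asynchrony over the best round-based method is exactly logarithmic (Theorem 3).

## 2 Preliminary

We write $\operatorname{avg}(x)=\frac1K\sum_kx_k$. The symbols $\asymp$, $O(\cdot)$, $c$ and $C$ involve only universal constants. For finite $x>0$ we set $x/0=\infty$ and $x/\infty=0$. We also set $0/0=0$.

**Computation model.** We use the fixed computation model of [4]. Worker $k$ needs $h_k$ seconds per stochastic gradient, where $0<h_1\le\dots\le h_K$. It can therefore compute $N_k(s)=\lfloor s/h_k\rfloor$ gradients in $s$ seconds.

A *job* evaluates one gradient on a fresh sample. Each worker runs one job at a time. The server may start or abort jobs at any moment, using all previous answers and its own randomness. An aborted job returns nothing, and communication is free. The goal is a point $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$.

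**Assumption 1.** $\nabla F$ is $L$-Lipschitz and $F(w_0)-\inf F\le\Delta$.

**Assumption 2.** Each $\nabla f_k(w;\xi)$ is unbiased for $\nabla F_k(w)$ and has variance at most $\sigma^2$.

**Assumption 3.** Let $D_k=F_k-F$. For some $\zeta,\lambda\in[0,\infty]$ and all $w,w'$,

$$\frac1K\sum_k\|\nabla D_k(w)\|^2\le\zeta^2,\qquad\frac1K\sum_k\|\nabla D_k(w)-\nabla D_k(w')\|^2\le\lambda^2\|w-w'\|^2.$$

The value $\infty$ switches a condition off. The i.i.d. case is $\zeta=0$, and the unrestricted case is $\zeta=\lambda=\infty$. Throughout,

$$\Lambda=L\Delta/\epsilon^2\ge1.$$

Rennala SGD and Malenia SGD take time $O(\Lambda\tau_R)$ and $O(\Lambda\tau_M)$ in these two cases, respectively. Here

$$\tau_R=\min\Big\{s:\sum_kN_k(s)\ge\max\{1,\sigma^2/\epsilon^2\}\Big\},$$

$$\tau_M=\min\Big\{s\ge h_K:\frac{\sigma^2}{K^2}\sum_k\frac1{N_k(s)}\le\epsilon^2\Big\}\asymp h_K+\frac{\sigma^2}{K\epsilon^2}\operatorname{avg}(h).$$

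## 3 Multiscale Ordered Momentum

We first place the two known optimal methods in one family. We then present MOrMo, its analysis and the lower bound. All proofs are in Appendix A.

### 3.1 Reformulation of Rennala SGD and Malenia SGD

For a probability vector $p$, let $F_p=\sum_kp_kF_k$. In $s$ seconds, $\nabla F_p$ can be estimated with variance at most $\sigma^2\sum_kp_k^2/N_k(s)$. To keep $F_p$ close to $F$, we cap the weights. For $\chi\in[0,\infty]$, define

$$V(s,\chi)=\min\Big\{\sum_k\frac{p_k^2}{N_k(s)}:\ \sum_kp_k=1,\ \ 0\le p_k\le\frac{1+\chi^2}K\Big\}.\tag{2}$$

Rennala SGD uses $\chi=\infty$, and Malenia SGD uses $\chi=0$. For any admissible $p$, the vector $\delta=Kp-1$ satisfies

$$F_p-F=\frac1K\sum_k\delta_kD_k,\qquad\operatorname{avg}(\delta^2)=\sum_kp_k\delta_k\le\chi^2.\tag{3}$$

Hence the bias $\nabla F_p-\nabla F$ has norm at most $\chi\zeta$ and is $\chi\lambda$-Lipschitz.

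The value $V(s,\chi)$ is finite exactly when at least $\max\{1,K/(1+\chi^2)\}$ workers have $N_k(s)\ge1$. In that case the optimality conditions give a number $\nu>0$ such that the minimizer is

$$p_k=N_k(s)z_k,\qquad z_k=\min\Big\{\nu,\ \frac{1+\chi^2}{KN_k(s)}\Big\}.\tag{4}$$

The vector $p$ is nonincreasing in $k$, and $z$ is nondecreasing. Our method uses $p$ to weight the workers. Our lower bound uses $z$ to distribute information among them.

A bias that is $L2^{-j}$-Lipschitz needs to be corrected only once every $2^j$ gradient steps. This suggests the following hierarchy. Let $J$ be the smallest integer $j\ge0$ such that $2^j\ge\Lambda$ or $L/(2^j\lambda)\le\epsilon/\zeta$. Set

$$\chi_j=\frac L{2^j\lambda}\quad(0\le j<J),\qquad\chi_J=\frac\epsilon\zeta.$$

**Definition 1.** Let $\tau^*$ be the smallest $\tau>0$ for which all $V(2^j\tau,\chi_j)$ are finite and

$$\sigma^2\sum_{j=0}^JV(2^j\tau,\chi_j)\le\epsilon^2.\tag{5}$$

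Define $T^*=T^*(\epsilon,\zeta)=\Lambda\tau^*$.

The minimum exists because $V$ is a nonincreasing, right-continuous step function of $s$ that tends to zero. We will show that $T^*$ is the optimal time.

### 3.2 MOrMo for Non-I.I.D. Data

Let $\tau=\tau^*$ and $N_k^j=N_k(2^j\tau)$. Let $p^j$ be the minimizer for $V(2^j\tau,2\chi_j)$. Put

$$q^0=p^0,\qquad q^j=p^j-p^{j-1}\ \ (j\ge1),\qquad\Phi_j=\sum_kq_k^jF_k.$$

Then $\sum_j\Phi_j=F_{p^J}$. Each worker divides its time among the levels according to

$$\omega_k^j=\frac{|q_k^j|/\sqrt{N_k^j}}{\sum_l|q_k^l|/\sqrt{N_k^l}},\qquad B_k^j=\lceil\omega_k^jN_k^j\rceil.$$

A *level-$j$ task at $w$* asks each worker $k$ with $q_k^j\ne0$ for the mean of $B_k^j$ stochastic gradients at $w$. Its result is the sum of these means with weights $q_k^j$, which is unbiased for $\nabla\Phi_j(w)$.

Each iteration occupies a slot of $4\tau$ seconds. The *$i$-th group of level $j$* is the set of iteration indexes

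$$I_i^j=\{i2^j,\dots,(i+1)2^j-1\},\qquad i\in\mathbb Z.$$

**Algorithm 1 (MOrMo).**

*Input:* learning rate $\eta$ and number of iterations $R$. Set $w_t=w_0$ for $t<0$.

*Server.* For $t=-2^{J+1},\dots,R-1$:

1. For each $1\le j\le J$ such that $t=(i+1)2^j$ for an integer $i$, draw $t'$ uniformly from $I_i^j$ and launch a level-$j$ task at $w_{t'}$. Its result $g_i^j$ is due after $2^j$ slots.
2. If $t\ge0$, launch a level-$0$ task at $w_t$. Its result $g_t^0$ is due at the end of the slot.
3. If $t\ge0$, let $i_j=\lfloor t/2^j\rfloor$ and, at the end of the slot, update
$$u_t=g_t^0+\sum_{j=1}^J\Big[g^j_{i_j-2}+2\big(g^j_{i_j-2}-g^j_{i_j-3}\big)\Big],\qquad w_{t+1}=w_t-\eta u_t.$$

Output $\hat w$ drawn uniformly from $w_0,\dots,w_{R-1}$.

*Workers.* Execute the jobs of the launched tasks according to the timetable of Lemma 2.

As in OrMo, the weight of a gradient is determined by the group in which its parameter was produced, and the arrival order plays no role. The weights themselves are different. The level-$j$ result in use is two groups old, so the momentum term $2(g^j_{i-2}-g^j_{i-3})$ moves it forward by two groups. The indexes $t'$ can be drawn in advance, so the server stores only $O(J+1)$ vectors.

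### 3.3 Convergence Analysis

A level-by-level analysis would lose powers of $J$, because the levels share the same workers and their errors add up. The next four lemmas avoid these losses.

**Lemma 1.** Suppose $V(s,\chi)<\infty$. Let $z$ be as in (4) and let $A=\operatorname{avg}(z)$.

(a) The vector $a=z/A$ satisfies $0\le a_k\le1+\chi^{-2}$ and $\operatorname{avg}((a-1)^2)\le\chi^{-2}$.

(b) $V(s,\chi)\le A\le4V(s,\chi/2)$.

(c) Let $z^j$ and $A_j$ correspond to the times $s=2^j\tau$, with arbitrary caps for which $V$ is finite. Put $\rho_k^j=\sqrt{N_k(2^j\tau)}\,z_k^j$. Then
$$\sum_k\Big(\sum_j\rho_k^j\Big)^2\le6\sum_jA_j.$$

**Lemma 2.** There is a fixed timetable under which every task meets its deadline. Moreover,
$$\sigma^2\sum_{j,k}(q_k^j)^2/B_k^j\le96\epsilon^2.$$

**Lemma 3.** For all $w,w'$,
$$\sum_{j=1}^J4^j\|\nabla\Phi_j(w)-\nabla\Phi_j(w')\|^2\le432L^2\|w-w'\|^2.$$

The last lemma explains the momentum term. After extrapolation, the staleness errors of different levels are almost orthogonal as functions of time.

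**Lemma 4.** For $1\le j\le J$, let $(y_t^j)_{t\in\mathbb Z}$ be a vector sequence with finitely many nonzero increments. Let $\bar y_i^j$ be its mean over $I_i^j$, and put $e_t^j=y_t^j-3\bar y^j_{i-2}+2\bar y^j_{i-3}$ for $t\in I_i^j$. Then
$$\sum_t\Big\|\sum_je_t^j\Big\|^2\le36^2\sum_j4^j\sum_t\|y_{t+1}^j-y_t^j\|^2.$$

**Theorem 1.** Under Assumptions 1–3, Algorithm 1 with $\eta=1/(2000L)$ and $R=\lceil2000\Lambda\rceil$ stops within $8020\,T^*$ seconds, and
$$\mathbb E\|\nabla F(\hat w)\|^2\le(64\epsilon)^2.$$
This remains true if the $h_k$ are only upper bounds on the computation times.

### 3.4 Lower Bound

**Theorem 2.** There is a universal $c>0$ with the following property. Fix any speeds, any parameters with $\Lambda\ge1$, and any $0<T<T^*$. There are a dimension $d$ and a distribution over problems satisfying Assumptions 1–3 such that every randomized algorithm that runs for $T$ seconds has
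$$\mathbb E\|\nabla F(\hat w)\|^2\ge c\epsilon^2.$$

Let $\mathcal T(\epsilon,\zeta)$ be the minimax time. It is the infimum of all $T$ such that, in every dimension, some algorithm achieves $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$ in time $T$ on all problems satisfying Assumptions 1–3.

**Corollary 1.** There are universal $c_1,c_2,C>0$ such that, whenever $\Lambda\ge C$,
$$c_1\,T^*(\epsilon,c_2\zeta)\le\mathcal T(\epsilon,\zeta)\le C\,T^*(\epsilon,64\zeta).$$
In particular, $\mathcal T\asymp T^*$ when $\zeta\in\{0,\infty\}$.

A constant appears in front of $\zeta$ because $T^*$ can jump by an arbitrary factor at the heterogeneity level where a very slow worker becomes indispensable.

**Remark 1.** Several ingredients come from earlier work.

- Telescoping over cheaper surrogates is the idea of multilevel Monte Carlo [13].
- Evaluating expensive components less often appears in gradient sliding [14] and in optimization with auxiliary objectives [15]. Gradient extrapolation is used in [16].
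- The proof of Lemma 4 is a dyadic almost-orthogonality argument of Littlewood–Paley type.
- The lower bound adapts the chains of [17], the Bernoulli oracle of [18], the direct sums of [19], the use of random directions against parallel algorithms in [20], and the time accounting of [4].

The new ingredients are the hierarchy (5), the duality between $p$ and $z$, and the arguments that let all levels share the workers at constant cost in both bounds.

## 4 Comparison with Existing Methods

### 4.1 Closed Forms

If $\zeta=0$, then $J=0$ and $T^*=\Lambda\tau_R$. If $\zeta=\lambda=\infty$, then $J=0$ and $T^*=\Lambda\tau_M$. These are the two bounds of [4].

Next take $\lambda=2L$ and $\zeta=\infty$. This class contains every problem that is *mean-square $L$-smooth*, meaning
$$\frac1K\sum_k\|\nabla F_k(w)-\nabla F_k(w')\|^2\le L^2\|w-w'\|^2.$$
Conversely, every problem in the class is mean-square $\sqrt5L$-smooth. Let $h_{(m)}=h_{K+1-m}$ be the time of the $m$-th slowest worker.

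**Corollary 2.** For $\lambda=2L$ and $\zeta=\infty$,

$$T^*\asymp\frac{L\Delta}{\epsilon^2}\left(\max_m\sqrt{\frac mK}\,h_{(m)}+\frac{\sigma^2}{K\epsilon^2}\cdot\frac1K\sum_{m=1}^K\sqrt{\frac mK}\,h_{(m)}\right)+\tau_M.\tag{6}$$

The guarantee of Malenia SGD and Ringleader ASGD is (6) without the factors $\sqrt{m/K}$. Suppose one worker takes at least $K^{3/2}$ seconds, the others take one second, and $\Lambda\ge\sqrt K$. Then (6) is smaller by a factor of order $\sqrt K$, at every noise level.

**Corollary 3.** For $\lambda<\infty$ and $\zeta=\infty$,
$$\max\{\Lambda\tau_R,\ \tau_M/2\}\le T^*\le4\Lambda\tau_R+4\Big(1+\frac{\sqrt K\lambda\Delta}{\epsilon^2}\Big)\tau_M.$$

Thus, for small $\lambda$, the optimal time is the i.i.d. time plus a constant number of Malenia steps, however different the local gradients are. The improvement over $\Lambda\tau_M$ can be of order $\Lambda$. In line with the negative message of [8], the term $\tau_M$ does not disappear, but it is no longer multiplied by the number of iterations.

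### 4.2 The Value of Asynchrony

Begunov and Tyurin [9] ask whether asynchronous methods are needed at all. Call an algorithm *round-based* if it fixes the length and the jobs of each round at the start of the round, and receives the answers at its end. Rounds may have different lengths and use different workers. Minibatch SGD, Rennala SGD and Malenia SGD can all be run in this way.

**Theorem 3.**

(a) A round-based algorithm achieves the accuracy of Theorem 1 in time $O((J+1)T^*)$.

(b) For every $J\ge1$, there are $K=4^J$ workers and parameters with $\Lambda=2^J$, $\sigma=0$, $\lambda=2L$ and $\zeta=\infty$ for which the following holds. Every randomized round-based algorithm that runs for time $cJT^*$ has $\mathbb E\|\nabla F(\hat w)\|^2\ge c\epsilon^2$ on some problem.

In the setting of (b), MOrMo reaches any fixed fraction of $\epsilon$ in time $O(T^*)$, by (13) below.

### 4.3 Worker-Wise Assumptions

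Some works impose Assumption 3 with $\max_k$ in place of the averages. For this smaller class, let $\tilde\chi_j=\sqrt{\chi_j}$ if $\chi_j<1$, and $\tilde\chi_j=\infty$ otherwise. Define $\tilde T^*$ by using $\tilde\chi_j$ in Definition 1.

**Theorem 4.** Under the worker-wise assumptions, Theorem 2 holds with $\tilde T^*$ in place of $T^*$. The accuracy of Theorem 1 is achievable in time $O(\sqrt{J+1}\,\tilde T^*)$. For $\lambda=2L$ and $\zeta=\infty$, which covers $L$-smooth local objectives, $\tilde T^*$ is given by (6) with $m/K$ in place of $\sqrt{m/K}$.

## 5 Conclusion

We have determined the optimal time of non-convex stochastic optimization with workers that differ in both speed and data, up to universal constants under mean-square heterogeneity bounds. The optimal method keeps stale gradients, orders them at many time scales, and extrapolates them.

The results have limits. MOrMo needs the problem parameters and bounds on the computation times, and its constants are not optimized. The lower bound is high-dimensional. Communication costs and optimality under time-varying speeds are not treated. Under worker-wise assumptions, a gap of $\sqrt{J+1}=O(\sqrt{\log(2\Lambda)})$ remains.

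## A Proof Details

The definition of $J$ gives the following facts for $0\le j\le J$.

- **(P1)** $2^J<2\Lambda$.
- **(P2)** $\chi_j\ge\epsilon/\zeta$.
- **(P3)** If $2^j<\Lambda$, then $\chi_j\ge L/(2^j\lambda)$.
- **(P4)** If $J\ge1$, then $\chi_j\le2L/(2^j\lambda)$.

For positive integers $m$ we have $N_k(ms)\ge mN_k(s)$, and hence $V(ms,\chi)\le V(s,\chi)/m$. Also, $V$ is nonincreasing in $\chi$. We often use $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$.

### A.1 Proof of Lemma 1

(a) If $z_k<\nu$, then $p_k=(1+\chi^2)/K$. This happens for at most $K/(1+\chi^2)$ workers. Hence $A\ge\nu\,(1-1/(1+\chi^2))$ and $a_k\le\nu/A\le1+\chi^{-2}$. Since $a\ge0$ has average one,
$$\operatorname{avg}((a-1)^2)\le\max_ka_k-1\le\chi^{-2}.$$

(b) Since $z$ is nondecreasing, Chebyshev's sum inequality gives

$$\sum_kp'_kz_k\le A\quad\text{for every nonincreasing probability vector }p'.\tag{7}$$

In particular, $V(s,\chi)=\sum_kp_kz_k\le A$. Equality holds if $\chi\in\{0,\infty\}$, because then $p$ or $z$ is constant.

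Otherwise we may assume $V(s,\chi/2)<\infty$. Let $p'$ attain this value. By (3), part (a) and Cauchy–Schwarz,
$$\sum_kp'_kz_k=A\big[1+\operatorname{avg}((Kp'-1)(a-1))\big]\ge A/2.$$
A second application of Cauchy–Schwarz gives
$$A^2/4\le V(s,\chi/2)\sum_kN_k(s)z_k^2=V(s,\chi/2)\,V(s,\chi)\le V(s,\chi/2)\,A.$$

(c) Let $j\le l$, and let $p^l$ be the minimizer at level $l$. Since $N_k(2^j\tau)\le2^{j-l}N_k(2^l\tau)$, inequality (7) gives
$$\sum_k\rho_k^j\rho_k^l\le2^{-(l-j)/2}\sum_kp_k^lz_k^j\le2^{-(l-j)/2}A_j.$$
Summing over all ordered pairs of levels proves the claim. ∎

### A.2 Proof of Lemma 2

If $q_k^j\ne0$, then $N_k^j\ge1$. Fix a worker $k$ that has jobs. Let $l$ be its first level with $N_k^l\ge1$, and put $x=2^l\tau/h_k\ge1$. The slots of one level-$l$ group contain $\lfloor4x\rfloor\ge3x$ disjoint time intervals of length $h_k$. We call these intervals positions.

A level-$j$ task must be executed during the slots of one level-$j$ group, and the groups are nested. Assign free positions to the tasks in increasing order of level. A level-$j$ group contains at least $3x2^{j-l}$ positions. The tasks of levels $l,\dots,j$ inside it need
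$$\sum_{m=l}^j2^{j-m}B_k^m\le\sum_{m=l}^j2^{j-m}\big(\omega_k^m2^{m-l}x+1\big)\le(x+2)2^{j-l}\le3x2^{j-l}$$
positions. So the assignment always succeeds.

For the variance, define $\rho_k^j$ and $A_j$ with the caps $2\chi_j$, and put $\rho_k^{-1}=0$. Then $|q_k^j|/\sqrt{N_k^j}\le\rho_k^j+\rho_k^{j-1}$. By Lemma 1(b) and (c),
$$\sum_{j,k}\frac{(q_k^j)^2}{B_k^j}\le\sum_k\Big(\sum_j\frac{|q_k^j|}{\sqrt{N_k^j}}\Big)^2\le24\sum_jA_j\le96\sum_jV(2^j\tau,\chi_j).$$
Now apply (5). ∎

### A.3 Proof of Lemma 3

The claim is trivial if $J=0$ or $\lambda=0$. So assume $J\ge1$ and $0<\lambda<\infty$.

Let $\delta^j=Kp^j-1$. These vectors are nonincreasing and have average zero. For $j\le l$, Chebyshev's sum inequality and (P4) give
$$0\le\operatorname{avg}(\delta^j\delta^l)=\sum_kp_k^j\delta_k^l\le4\chi_l^2\le16\cdot4^{-l}L^2/\lambda^2.$$
Consider the Gram matrix of the vectors $2^j\delta^j$ for the inner product $\operatorname{avg}(xy)$. Its $(j,l)$ entry lies between $0$ and $16\cdot2^{-|j-l|}L^2/\lambda^2$. Its norm is therefore at most $48L^2/\lambda^2$.

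Put $X_k=\nabla D_k(w)-\nabla D_k(w')$ and $Y_j=\frac1K\sum_k\delta_k^jX_k$. Applying the norm bound to each coordinate gives
$$\sum_{j=0}^J4^j\|Y_j\|^2\le\frac{48L^2}{\lambda^2}\cdot\frac1K\sum_k\|X_k\|^2\le48L^2\|w-w'\|^2.$$
By (3), $\nabla\Phi_j(w)-\nabla\Phi_j(w')=Y_j-Y_{j-1}$. The triangle inequality in the weighted $\ell^2$ norm costs a factor $(1+2)^2=9$, which gives the constant $432$. ∎

### A.4 Proof of Lemma 4

Write $\|\cdot\|_2$ for the norm of $\ell^2(\mathbb Z;\mathbb R^d)$, and let $\beta_j^2=4^j\sum_t\|y^j_{t+1}-y^j_t\|^2$.

Let $P_l$ replace a sequence by its means over the level-$l$ groups, and let $Q_l=P_l-P_{l+1}$ for $l\ge0$. The $Q_l$ are mutually orthogonal projections, and $\|e\|_2^2=\sum_l\|Q_le\|_2^2$ for every finitely supported $e$. Each $e^j$ is finitely supported.

Within a group, the distance of an entry from the mean is at most the sum of the norms of the increments in that group. By Cauchy–Schwarz,

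$$\|y^j-P_ly^j\|_2\le2^{l-j}\beta_j.\tag{8}$$

We claim that

$$\|Q_le^j\|_2\le6\cdot2^{-|l-j|/2}\beta_j.\tag{9}$$

*Case $l<j$.* The sequence $e^j-y^j$ is constant on level-$(l+1)$ groups. Hence $Q_le^j=Q_l(y^j-P_{l+1}y^j)$, and (8) implies (9).

*Case $l\ge j$.* Let $m_i=\bar y_i^j-\bar y_{i-1}^j$. By Jensen's inequality and the triangle inequality,
$$\sum_i\|m_i\|^2\le2^{-j}\sum_t\|y_t^j-y^j_{t-2^j}\|^2\le2^{-j}\beta_j^2.$$
Put $M_i=m_i+2m_{i-1}$, so that $\sum_i\|M_i\|^2\le9\cdot2^{-j}\beta_j^2$. The mean of $e^j$ over $I_i^j$ equals
$$m_i+m_{i-1}-2m_{i-2}=M_i-M_{i-1}.$$
Its mean over a level-$l$ group therefore telescopes to $2^{j-l}(M_{i+2^{l-j}}-M_i)$ for some $i$. Each $M_i$ occurs for at most two such groups. Thus
$$\|Q_le^j\|_2^2\le\|P_le^j\|_2^2\le2^l\cdot4^{j-l}\cdot4\sum_i\|M_i\|^2\le36\cdot2^{j-l}\beta_j^2.$$

This proves (9). Young's convolution inequality now gives
$$\Big\|\sum_je^j\Big\|_2^2\le\sum_l\Big(\sum_j6\cdot2^{-|l-j|/2}\beta_j\Big)^2\le36^2\sum_j\beta_j^2.\qquad∎$$

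### A.5 Proof of Theorem 1

By (P1), the algorithm uses $R+2^{J+1}\le2005\Lambda$ slots of length $4\tau$. This gives the time bound. If jobs finish early, the same timetable can be kept.

For the analysis, set $w_t=w_R$ for $t>R$. Let
$$y_t^j=\nabla\Phi_j(w_t),\qquad S=\sum_{t=0}^{R-1}\|w_{t+1}-w_t\|^2.$$
In the notation of A.4, Lemma 3 gives $\sum_{j\ge1}\beta_j^2\le432L^2S$.

Let $Z_i^j=g_i^j-\bar y_i^j$, where $\bar y_t^0=y_t^0$. For $0\le t<R$,

$$u_t-\nabla F(w_t)=\nabla(F_{p^J}-F)(w_t)-\sum_{j\ge1}e_t^j+\Big[Z_t^0+\sum_{j\ge1}\big(3Z^j_{i_j-2}-2Z^j_{i_j-3}\big)\Big].\tag{10}$$

The first term has norm at most $2\epsilon$ by (3), and it vanishes if $\zeta\in\{0,\infty\}$. Lemma 4 controls the second term.

For the third term, order the tasks by launch time, breaking ties by level. When the task for $g_i^j$ is launched, all parameters indexed by $I_i^j$ are functions of earlier tasks. Its random index and its samples are fresh. Hence the $Z_i^j$ are martingale differences in this order, and so they are uncorrelated. Moreover,
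$$\mathbb E\|Z_i^j\|^2\le\sigma^2\sum_k\frac{(q_k^j)^2}{B_k^j}+2^{-j}\,\mathbb E\sum_{t\in I_i^j}\|y_t^j-\bar y_i^j\|^2.$$

For $j\ge1$, each $Z_i^j$ appears in at most $2^j$ iterations with coefficient $3$, and in at most $2^j$ iterations with coefficient $-2$. By Lemma 2 and (8), the expected squared norms of the brackets in (10) sum to at most $13\cdot96R\epsilon^2+13\,\mathbb E\sum_j\beta_j^2$. Consequently,

$$\begin{aligned}\sum_{t=0}^{R-1}\mathbb E\|u_t-\nabla F(w_t)\|^2&\le3(4+1248)R\epsilon^2+3(36^2+13)\cdot432L^2\,\mathbb ES\\&\le3756R\epsilon^2+1.7\cdot10^6L^2\,\mathbb ES.\end{aligned}\tag{11}$$

Smoothness of $F$ gives
$$F(w_{t+1})\le F(w_t)-\frac\eta2\|\nabla F(w_t)\|^2+\frac\eta2\|u_t-\nabla F(w_t)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|w_{t+1}-w_t\|^2.$$
Sum over $t$ and insert (11). The coefficient of $\mathbb ES$ is at most $425L-999L<0$. Therefore
$$\mathbb E\|\nabla F(\hat w)\|^2\le\frac{2\Delta}{\eta R}+3756\epsilon^2\le3758\epsilon^2.\qquad∎$$

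### A.6 A Chain with a Removable Hint

The lower bound needs a chain whose next direction is revealed only by a separate function $H$. This function must have a uniformly bounded gradient, so that it can be distributed unevenly without violating Assumption 3.

Let $v_1,\dots,v_n$ be unit vectors in $\mathbb R^{d_0}$. For $x=(x_1,\dots,x_n)\in(\mathbb R^{d_0})^n$, put
$$b_i(x)=\frac{\langle v_i,x_i\rangle}{\sqrt{1+\|x_i\|^2}}\in(-1,1).$$
Call $x$ *$\kappa$-blind* if $b_i(x)<1/4$ for all $i>\kappa$.

**Lemma 5.** There are universal constants $C_0\ge8$ and $c_0>0$ such that, for every $n$, there are functions $\phi$ and $H$ with the following properties.

(a) $\phi(0)-\inf\phi\le2n$. Both functions have $C_0$-Lipschitz gradients, and $\|\nabla H\|\le C_0$. If $n=1$, then $H$ is linear.

(b) $\|\nabla\phi(x)\|\ge c_0$ whenever $b_n(x)<1/4$.

(c) For each $\kappa\ge0$, there are functions $\phi^{[\kappa]}$ and $H^{[\kappa]}$ that agree with $\phi$ and $H$ near every $\kappa$-blind point. They depend only on the $v_i$ with $i\le\kappa+1$. Their difference depends only on the $v_i$ with $i\le\kappa$.

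*Proof.* For $n=1$, take $H(x)=-\langle v_1,x\rangle$ and $\phi(x)=\frac12\|x\|^2+H(x)$. Use the same functions in (c). Parts (a) and (c) are immediate. Since $b_1$ is $1$-Lipschitz and $b_1(v_1)=1/\sqrt2$, part (b) follows from $\|\nabla\phi(x)\|=\|x-v_1\|\ge1/\sqrt2-1/4$.

For $n\ge2$, fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,1/4]$ and $\pi/2$ on $[1/2,\infty)$. Let $\theta_i=\vartheta(b_i)$, $\gamma_i=\sin^2\theta_i$ and $\gamma_0=1$. Define
$$\phi=-\sum_{i=1}^n\gamma_{i-1}(1+b_i)+\frac12\sum_{i=1}^n(\|x_i\|-1)_+^2,\qquad H=-\sum_{i=1}^n\gamma_{i-1}b_i\prod_{l=i}^n(1-\gamma_l).$$

*Part (a).* We have $\phi(0)=-1$ and $\phi\ge-2n$.

Differentiate along a line of unit speed. Each $b_i$ depends on one block and has bounded first and second derivatives. Hence the sums
$$\sum_i\dot b_i^2,\qquad\sum_i|\ddot b_i|,\qquad\sum_i\dot\theta_i^2,\qquad\sum_i|\ddot\theta_i|$$
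are bounded by a universal constant. This bounds the second derivative of the first sum in $\phi$. The second sum in $\phi$ has a $1$-Lipschitz gradient.

For $H$, consider the unit vector $\Psi=\bigotimes_{l=1}^n(\cos\theta_l,\sin\theta_l)$, indexed by binary strings. Then $H=-\langle\Psi,M\Psi\rangle$ for a diagonal matrix $M$. Its entry is $b_{i+1}$ at a string whose last one is in position $i$, where $i=0$ for the zero string and $b_{n+1}=0$. The operator norms of $M$, $\dot M$ and $\ddot M$ are bounded.

Let $U_l$ rotate the $l$-th factor by a right angle. Then
$$\dot\Psi=\sum_l\dot\theta_lU_l\Psi,\qquad\ddot\Psi=\sum_l\ddot\theta_lU_l\Psi-\sum_l\dot\theta_l^2\,\Psi+2\sum_{l<m}\dot\theta_l\dot\theta_mU_lU_m\Psi.$$
The vectors $\Psi$, $U_l\Psi$ and $U_lU_m\Psi$ with $l<m$ are orthonormal. So $\|\dot\Psi\|$ and $\|\ddot\Psi\|$ are bounded independently of $n$. The product rule then bounds $\dot H$ and $\ddot H$.

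*Part (b).* Let $i$ be the first index with $b_i\le1/2$. Then $\gamma_{i-1}=1$. With $r=\sqrt{1+\|x_i\|^2}$,
$$\nabla_{x_i}\phi=-\alpha\Big(\frac{v_i}r-\frac{\langle v_i,x_i\rangle x_i}{r^3}\Big)+(\|x_i\|-1)_+\frac{x_i}{\|x_i\|},$$
where $1\le\alpha\le C_1$ for a universal $C_1$. We distinguish three cases.

- If $\|x_i\|\ge C_1+2$, this vector has norm at least $1$.
- If $\|x_i\|\le1$ or $\langle v_i,x_i\rangle\le0$, its inner product with $-v_i$ is at least $(1-b_i^2)/r\ge r^{-3}$.
- Otherwise, $\langle v_i,x_i\rangle^2/\|x_i\|^2\le2b_i^2\le1/2$. The component of $\nabla_{x_i}\phi$ orthogonal to $x_i$ then has norm at least $1/(\sqrt2r)$.

Outside the first case $r$ is bounded by a constant, so (b) follows.

*Part (c).* Replace $\gamma_l$ by $0$ for $l>\kappa$ in both formulas. This changes nothing near a $\kappa$-blind point. The only remaining term that involves a vector beyond $v_\kappa$ is $-\gamma_\kappa b_{\kappa+1}$. It occurs in both functions and cancels in their difference. ∎

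### A.7 Proof of Theorem 2

Let $\tau=T/\Lambda<\tau^*$ and $N_k^j=N_k(2^j\tau)$. We place one chain at each level. Worker $k$ holds the hint of chain $j$ with weight $a_k^j$ and reveals it with probability $\pi_k^j$.

**Step 1: weights and probabilities.** We construct numbers $\epsilon_j\ge0$ with $\sum_j\epsilon_j^2=\epsilon^2/24$. Levels with $\epsilon_j=0$ are omitted. For the other levels we construct $a^j$ and $\pi^j$, with $\pi_k^j>0$ whenever $a_k^j>0$, such that:

1. $\operatorname{avg}(a^j)=1$ and $0\le a_k^j\le1+\chi_j^{-2}$. In particular, $\operatorname{avg}((a^j-1)^2)\le\chi_j^{-2}$.
2. $\sum_kN_k^j\pi_k^j\le1/4$ for every $j$.
3. $\sum_j(a_k^j)^2\epsilon_j^2(1-\pi_k^j)/\pi_k^j\le\sigma^2$ for every $k$.

Suppose first that $V(2^j\tau,\chi_j)=\infty$ for some $j$. Use only this level. The workers with $N_k^j=0$ form a nonempty set of relative size at least $1-1/(1+\chi_j^2)$. Let $\pi^j$ be the indicator of this set, and let $a^j$ be this indicator normalized to have average one. All three properties hold.

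Otherwise (5) fails, so $\sigma>0$. Take $z^j$, $A_j$ and $\rho_k^j$ from Lemma 1 with the caps $\chi_j$, and let $a^j=z^j/A_j$. Property 1 is Lemma 1(a). Put
$$S_k=\sum_j\rho_k^j,\qquad W_j=\sum_k\rho_k^jS_k.$$
Lemma 1(c) gives $\sum_jW_j\le6\sum_jA_j$. By Cauchy–Schwarz and Lemma 1(b),
$$\sum_j\frac{\sigma^2A_j^2}{4W_j}\ge\frac{\sigma^2}{24}\sum_jA_j>\frac{\epsilon^2}{24}.$$
We can therefore choose $\epsilon_j^2\le\sigma^2A_j^2/(4W_j)$ with the required sum. Set $\pi_k^j=1$ if $N_k^j=0$, and otherwise set
$$\pi_k^j=\min\Big\{1,\ \frac{(a_k^j)^2\epsilon_j^2S_k}{\sigma^2\rho_k^j}\Big\}.$$
The $j$-th term in property 3 is at most $\sigma^2\rho_k^j/S_k$, so property 3 holds. Since $N_k^j(a_k^j)^2=(\rho_k^j)^2/A_j^2$, the sum in property 2 is at most $\epsilon_j^2W_j/(\sigma^2A_j^2)\le1/4$.

**Step 2: the problem.** Let $M_j=\lceil\Lambda2^{-j}\rceil$ and $n_j=2M_j-1$. By (P1), $n_j\le4\Lambda2^{-j}$.

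Write $w=(w^j)_j$ and $w_0=0$. On block $w^j$, take the functions of Lemma 5 with $n=n_j$ and independent uniformly random unit vectors $v_{j,i}$. With $\alpha_j=\epsilon_j/C_0$ and $\ell_j=L2^{-j}/C_0$, rescale them as
$$\phi_j(w^j)=\frac{\alpha_j^2}{\ell_j}\,\phi\Big(\frac{\ell_jw^j}{\alpha_j}\Big),\qquad H_j(w^j)=\frac{\alpha_j^2}{\ell_j}\,H\Big(\frac{\ell_jw^j}{\alpha_j}\Big).$$
Both have $L2^{-j}$-Lipschitz gradients, and $\|\nabla H_j\|\le\epsilon_j$. Define
$$f_k(w;\xi)=\sum_j\Big[\phi_j(w^j)-H_j(w^j)+\frac{a_k^j\xi_j}{\pi_k^j}H_j(w^j)\Big],$$
where the $\xi_j\sim\operatorname{Bernoulli}(\pi_k^j)$ are independent. Then $F=\sum_j\phi_j$ and $D_k=\sum_j(a_k^j-1)H_j$.

We check the assumptions, using that the blocks are orthogonal.

- $F$ is $L$-smooth, and its initial gap is at most $\sum_j2n_j\alpha_j^2/\ell_j\le\frac{8\Lambda}{C_0L}\sum_j\epsilon_j^2\le\Delta$.
- Assumption 2 follows from property 3.
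- By property 1 and (P2), $\frac1K\sum_k\|\nabla D_k\|^2\le\sum_j\chi_j^{-2}\epsilon_j^2\le\zeta^2$.
- If $2^j<\Lambda$, block $j$ contributes at most $\chi_j^{-2}L^24^{-j}\|w^j-w'^j\|^2$ to the second average in Assumption 3. By (P3), this is at most $\lambda^2\|w^j-w'^j\|^2$. If $2^j\ge\Lambda$, then $n_j=1$ and $H_j$ is linear, so the block contributes nothing.

**Step 3: progress is sequential.** Call a completed job *$j$-successful* if its sample has $\xi_j=1$. Let $\kappa_j(s)$ be the maximum length of a sequence of $j$-successful jobs that are completed by time $s$, each starting no earlier than the previous one ends.

We claim that, for large enough $d_0$, with probability at least $3/4$,

$$\|\nabla F(\hat w)\|^2\ge\frac{c_0^2}{C_0^2}\sum_{j:\ \kappa_j(T)<n_j}\epsilon_j^2.\tag{12}$$

Consider a modified run in which a job started at time $s$ is answered on block $j$ using the rescaled functions $\phi^{[\kappa_j(s)]}$ and $H^{[\kappa_j(s)]}$. If the job is $j$-successful, then $\kappa_j\ge\kappa_j(s)+1$ when it ends. By Lemma 5(c), the answers received by any time $s$ therefore involve $v_{j,i}$ only if $i\le\kappa_j(s)$.

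Fix $(j,i)$. Condition on the algorithm's randomness, all samples, and all vectors other than $v_{j,i}$. Stop the modified run just before $\kappa_j$ reaches $i$, or after the output if this never happens. The stopped run does not depend on $v_{j,i}$. Consider the query points of its completed jobs and of its running jobs, together with its output if there is one. There are at most $Q=\sum_kN_k(T)+K+1$ such points.

For a fixed unit vector $x$ and a uniformly random unit vector $v\in\mathbb R^{d_0}$, we have $\mathbb P(\langle v,x\rangle\ge1/4)\le e^{-d_0/32}$ [21, Lemma 2.2]. Choose $d_0\ge32\ln(4Q\sum_jn_j)$ and take a union bound over all $(j,i)$. With probability at least $3/4$, the following statements hold after rescaling, for every block $j$:

- The query of every completed job is $\kappa_j(s)$-blind, where $s$ is its starting time.
- The output is $\kappa_j(T)$-blind.

On this event all modified answers are the true answers. By induction over the completed jobs, the modified run is the true run. Lemma 5(b) then gives (12).

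**Step 4: progress is slow.** Divide $[0,T]$ into $M_j$ intervals of length at most $2^j\tau$. A sequence of non-overlapping jobs contains at most $M_j-1$ jobs that cross an interval boundary.

Worker $k$ completes at most $M_jN_k^j$ jobs that lie inside a single interval. Given the history before its completion, each of them is $j$-successful with probability $\pi_k^j$. By property 2, the expected total number of such successes is at most $M_j/4$. By Markov's inequality, there are at most $M_j-1$ of them with probability at least $3/4$. In that case $\kappa_j(T)\le2M_j-2<n_j$.

For each $j$, this event and (12) hold together with probability at least $1/2$. Hence
$$\mathbb E\|\nabla F(\hat w)\|^2\ge\frac{c_0^2}{2C_0^2}\sum_j\epsilon_j^2=\frac{c_0^2}{48C_0^2}\,\epsilon^2.\qquad∎$$

### A.8 Proofs of the Corollaries

**Corollary 1.** Halve both $\epsilon$ and $\zeta$. Then $J$ grows by at most two. The caps below the old last level do not change, and all other caps are at least $\epsilon/\zeta$. So the sum in (5) grows by a factor of at most three. Replacing $\tau$ by $12\tau$ restores (5), and $\Lambda$ is multiplied by four. Thus

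$$T^*(\epsilon/2,\zeta/2)\le48\,T^*(\epsilon,\zeta).\tag{13}$$

Theorem 1 now gives
$$\mathcal T(\epsilon,\zeta)\le8020\,T^*(\epsilon/64,\zeta)\le C\,T^*(\epsilon,64\zeta).$$
For the other direction, fix an integer $i\ge0$ with $c4^i>1$, where $c$ is the constant of Theorem 2. If $\Lambda\ge4^i$, then
$$\mathcal T(\epsilon,\zeta)\ge T^*(2^i\epsilon,\zeta)\ge48^{-i}\,T^*(\epsilon,2^{-i}\zeta).\qquad∎$$

**Corollary 2.** Here $J=\lceil\log_2\Lambda\rceil$ and $\chi_J=0$. For $j<J$ we have $\chi_j^2=2^{-r(j+1)}$ with $r=2$. We also allow $r=1$, for use in Theorem 4. Put $\mu_m=\max\{(m/K)^{1/r},1/\Lambda\}$. It suffices to prove

$$\tau^*\asymp\max_m\mu_mh_{(m)}+\frac{\sigma^2}{K^2\epsilon^2}\sum_m\mu_mh_{(m)}.\tag{14}$$

*Upper bound.* At level $j$, use uniform weights on the ranks $m>K\chi_j^2/(1+\chi_j^2)$. These weights are admissible and at most $2/K$. Every rank used at level $j$ satisfies $2^{-j}\le4\mu_m$.

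If $\tau\ge4\max_m\mu_mh_{(m)}$, each such worker computes at least $2^j\tau/(2h_{(m)})$ gradients in time $2^j\tau$. Summing a geometric series for each $m$ gives
$$\sum_jV(2^j\tau,\chi_j)\le\frac{64}{K^2\tau}\sum_m\mu_mh_{(m)}.$$

*Lower bound.* The minimizer at level $j$ satisfies
$$\sum_k(1/K-p_k)_+=\sum_k(p_k-1/K)_+\le\chi_j^2.$$
Since it is monotone, every rank $m>2K\chi_j^2$ has weight at least $1/(2K)$.

Let $j(m)$ be the first level with $m>2K\chi_j^2$. Minimality and (P1) give $2^{-j(m)}\ge\mu_m/2$. Finiteness of $V$ at this level requires $\tau\ge\mu_mh_{(m)}/2$. Keeping only level $j(m)$ for each rank, we also get
$$\sum_jV(2^j\tau,\chi_j)\ge\frac1{8K^2\tau}\sum_m\mu_mh_{(m)}.$$
This proves (14). ∎

**Corollary 3.** Level $0$ gives $\tau^*\ge\tau_R$, and level $J$ gives $2^J\tau^*\ge\tau_M$. With (P1), these prove the lower bound.

Let $j_0$ be the first level with $\chi_j<\sqrt K$. Then $2^{j_0}\ge\min\{\Lambda,L/(\lambda\sqrt K)\}$. Take $\tau=4\max\{\tau_R,2^{-j_0}\tau_M\}$.

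For $j<j_0$ the cap is inactive, so the $j$-th term on the left of (5) is at most $2^{-j}\epsilon^2/4$. For $j\ge j_0$, uniform weights bound it by $2^{j_0-j}\epsilon^2/4$. Hence (5) holds, which proves the upper bound. ∎

### A.9 Proof of Theorem 3

(a) Execute each task of Algorithm 1 as a separate round at the moment it is launched. This does not change the iterates. Since $B_k^j\le N_k^j$, a level-$j$ task takes at most $2^j\tau$ seconds. There are $O(\Lambda2^{-j})$ such tasks, so each level costs $O(T^*)$.

(b) Let $h_{(m)}=\sqrt{K/m}$. By (14), $T^*\asymp\Lambda$. Use the problem in Step 2 of A.7 with levels $0\le j<J$, but with
$$n_j=\Lambda2^{-j},\qquad\epsilon_j^2=\epsilon^2/J.$$
Let $\pi^j$ be the indicator of the $K4^{-j}$ slowest workers, and let $a^j=4^j\pi^j$. The gradients are exact and $\operatorname{avg}((a^j-1)^2)\le4^j$. The checks in Step 2 therefore give Assumptions 1–3.

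Only workers with $h_k\ge2^j$ hold the hint of chain $j$. Redefine $\kappa_j(s)$ as the number of rounds of length at least $2^j$ completed by time $s$. In the modified run, answer each job using the value of $\kappa_j$ at the start of its round. The answers received by time $s$ again involve $v_{j,i}$ only if $i\le\kappa_j(s)$. All jobs of a round are fixed at its start, so the argument of Step 3 gives (12).

A round of length $s$ contributes at most $2s$ to $\sum_j2^j\kappa_j(T)$. This sum is therefore at most $2T$. A level with $\kappa_j(T)\ge n_j$ contributes at least $\Lambda$ to it. If $T\le J\Lambda/4$, at least half of the levels thus have $\kappa_j(T)<n_j$. By (12),
$$\mathbb E\|\nabla F(\hat w)\|^2\ge\frac{3c_0^2}{8C_0^2}\,\epsilon^2.\qquad∎$$

### A.10 Proof of Theorem 4

*Lower bound.* Carry out Step 1 of A.7 with the caps $\tilde\chi_j$. If $\chi_j<1$, property 1 gives $|a_k^j-1|\le1/\chi_j$ for every $k$. If $\chi_j\ge1$, it gives $a_k^j=1$ for every $k$. The two heterogeneity checks in Step 2 therefore hold for each worker separately. The rest of the proof is unchanged.

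*Upper bound.* Run MOrMo with the caps $2\tilde\chi_j$ and $\tau=\tilde T^*/\Lambda$. Lemmas 1, 2 and 4 are unchanged. The vector $\delta^j=Kp^j-1$ satisfies
$$\operatorname{avg}(|\delta^j|)\le2\min\{1,4\tilde\chi_j^2\}\le8\chi_j.$$
Under the worker-wise assumptions, the first term of (10) therefore has norm at most $8\epsilon$. By (P4), $\nabla\Phi_j$ is $48L2^{-j}$-Lipschitz for $j\ge1$. So Lemma 3 holds with $48^2J$ in place of $432$.

Take $\eta=1/(6000\sqrt{J+1}\,L)$ and $R=\lceil6000\sqrt{J+1}\,\Lambda\rceil$. The coefficient of $\mathbb ES$ in A.5 remains negative, and the final error is at most
$$\big(2+3(64+1248)\big)\epsilon^2\le(64\epsilon)^2.$$
The running time is $O(\sqrt{J+1}\,\tilde T^*)$.

Finally, for $\lambda=2L$ and $\zeta=\infty$, the closed form is (14) with $r=1$. ∎
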